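# The Curse of Multiagency Returns under Arbitrarily Small Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse Correlated Equilibria (CCEs) of Markov Games can be learned with a number of samples polynomial in the number $m$ of agents, both in the tabular setting and under function approximation. These guarantees assume that the agents observe the state exactly. We prove that they cannot survive observation noise. Fix any informative observation channel with full support, however accurate. Then learning a CCE to *constant* accuracy requires $2^{\Omega(m)}$ samples, in games with *two states*, a constant number of actions and horizon $\mathrm{poly}(m)$. The bound is unconditional and tight up to the constant in the exponent. It holds for centralized learners that have a simulator and may output any correlated, history-dependent policy.

We also locate the accuracy at which the curse returns. Suppose that each observation is wrong with probability at most $\eta$, and that the horizon is $H$. We give an algorithm that reaches accuracy $O(\eta H^2)$ with polynomially many simulator queries, and we show that improving this accuracy by a factor $\kappa$ can require $2^{\Omega(\kappa^{1/3})}$ queries.

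## 1 Introduction

A game with $m$ agents and $A$ actions per agent has $A^m$ joint actions. A sample complexity that grows with this number is said to suffer from the *curse of multiagency*. V-Learning removed the curse for CCEs of tabular Markov Games (Bai et al., 2020; Jin et al., 2021; Song et al., 2021; Mao and Başar, 2022). Wang et al. (2023) and Cui et al. (2023) then removed it under function approximation. The goal of this line of work is a theory of realistic multi-agent reinforcement learning (MARL) in which additional agents cost only polynomially many samples.

Real agents act on sensor readings or learned features, which are sometimes wrong. For one agent, mild noise is statistically harmless: if observations are informative about the state, polynomially many samples suffice for any accuracy (Jin et al., 2020; Liu et al., 2022a). The same holds for any fixed number of agents (Liu et al., 2022b), but those bounds are exponential in $m$, as their authors point out. Many agents and noisy observations are therefore each tractable alone, which leaves the following question.

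> **Can the curse of multiagency be broken when the agents observe the state almost, but not exactly, correctly?**

We show that it cannot. Our results are as follows.

- **Every noisy channel brings the curse back** (Section 3). For example, let each agent see a binary state through an independent bit flip of probability $10^{-6}$. With four actions per agent, a constant-accuracy CCE requires $2^{\Omega(m)}$ samples. Without the flips, $\mathrm{poly}(m)$ samples suffice. The proof shows that noise can force *every* approximate CCE to store a long stretch of history in the joint action.

- **The curse returns at accuracy $\eta H^2$** (Section 4). An algorithm that periodically erases the agents' memory finds an $\varepsilon$-CCE with $(SA)^{O(1+\eta H^2/\varepsilon)}\,\mathrm{poly}(m,H,1/\varepsilon)$ simulator queries. A second lower bound shows that the exponent must grow polynomially with $\eta H^2/\varepsilon$, even if all agents receive the same observation.

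- **Restricted equilibria are hard with one bit of memory** (Section 5). The policy-class-restricted CCEs of Wang et al. (2023) remain learnable against memoryless deviations. They require $2^{\Omega(m)}$ samples once a deviation may remember one bit.

### 1.1 Related work

**Fully observed MARL.** Besides the works above, the curse has been removed for Markov CCEs (Daskalakis et al., 2023), with optimal rates under a simulator (Li et al., 2022), and with sharper rates under linear approximation (Dai et al., 2024). These methods solve a local no-regret problem at each state. Our algorithm follows the stage-wise scheme of Wang et al. (2023), with blocks of steps as stages. It estimates values with the trajectory trees of Kearns et al. (1999).

**Partially observable MARL.** The closest work is Liu et al. (2022b), which learns equilibria of weakly revealing games at a cost polynomial in the numbers of joint actions and joint observations. Golowich et al. (2023), Liu and Zhang (2023) and Cai et al. (2024) study planning and learning with shared or privileged information. Jordan and Kamgarpour (2026) treat potential games with decoupled dynamics. Algorithms for extensive-form games avoid the joint action space but pay for the number of private histories, which is exponential in $H$ (Bai et al., 2022). To our knowledge, no earlier result rules out a sample complexity polynomial in both $m$ and $H$ for CCEs with informative observations.

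**Lower bounds.** The exponential lower bounds for POMDPs (Krishnamurthy et al., 2016) use uninformative observations and disappear under a simulator. Other hardness results concern Nash equilibria (Rubinstein, 2016), independent no-regret learning (Foster et al., 2023b), or the speed of efficient learning dynamics (Peng and Rubinstein, 2024). Foster et al. (2023a) give general upper and lower bounds for equilibrium learning in abstract model classes.

**Borrowed ideas.** It is classical that small amounts of private information can shape equilibria (Harsanyi, 1973; Mailath and Morris, 2006). Our construction also uses the quadratic scoring rule (Brier, 1950) and the tensorization of maximal correlation (Witsenhausen, 1975).

## 2 Preliminaries

**Partially observable Markov Games.** A game has $m$ players, horizon $H$, a set $\mathcal S$ of $S\ge2$ states, and a fixed initial state $s_1$. Each player has at most $A\ge 2$ actions and $O$ observations. At step $h$, a joint observation is drawn from a distribution that depends on $s_h$, and player $i$ sees her own component $o_{i,h}$. The players choose a joint action $\mathbf a_h$, player $i$ earns $r_{i,h}(s_h,\mathbf a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,\mathbf a_h)$.

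A *pure policy* maps a player's observations so far to an action. Her own earlier actions are determined by these observations. A *joint policy* $\pi$ is any distribution over profiles of pure policies. Rewards are not inputs to the policies; Appendix B.6 and Section 4.2 cover observed rewards.

**Coarse Correlated Equilibrium.** Let $V_i^\pi$ be the expected total reward of player $i$. We call $\pi$ an $\varepsilon$-CCE if
$$\max_{i\in[m]}\ \max_{\pi_i^\dagger}\ \Big(V_i^{\pi_i^\dagger,\pi_{-i}}-V_i^{\pi}\Big)\le\varepsilon,$$
where $\pi_i^\dagger$ ranges over pure policies. Approximate Nash and correlated equilibria are approximate CCEs, so our lower bounds apply to them too.

**Sampling model.** The learner is centralized, computationally unbounded, and knows the observation distributions. It has a *simulator*: a query $(h,s,\mathbf a)$ returns all rewards and a sample of the next state. An episode can be simulated with $H$ queries, so our lower bounds also apply to online and decentralized learning.

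Estimating every transition yields an $\varepsilon$-CCE with $A^m\,\mathrm{poly}(m,S,H,\log A,1/\varepsilon)$ queries (Lemma 7). In particular, partial observability causes no statistical difficulty in this model when $m$ is fixed.

## 3 The curse of multiagency under any noisy channel

A *channel* $W$ assigns to each state $s$ a distribution $W(\cdot\mid s)$ on a finite observation set. In a *$W$-game*, the players' observations are drawn independently from $W(\cdot\mid s_h)$.

**Definition 1** (Noisy channel). $W$ is *noisy* if there are two states whose observation distributions are different and have the same support.

Every channel with full support is noisy, unless its output is independent of the state.

**Theorem 2** (Main result). *For every noisy channel $W$ there is $c>0$ such that the following holds for all sufficiently large $m$. There is a family of $m$-player $W$-games with two states, at most $2O$ actions per player, horizon $O(m^{11})$ and the same known rewards, such that every learner making at most $e^{cm}$ queries outputs a $c$-CCE with probability at most $e^{-cm}$ on some game in the family.*

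Since $A^m\mathrm{poly}(m)$ queries suffice, the sample complexity of this family is $2^{\Theta(m)}$. The horizon has to grow with $m$, because extensive-form algorithms are polynomial in $m$ for constant $H$.

### 3.1 The hard games

**Constants.** Call the two states of Definition 1 $+1$ and $-1$, and discard observations outside their support. Let $\nu$ be the average of their observation distributions, and define $u$ by
$$W(o\mid s)=\nu(o)\,\big(1+s\,u(o)\big).$$
Then $\mathbb E_\nu u=0$, $|u|<1$ and $\rho:=\mathbb E_\nu u^2\in(0,1)$. Let $U$ be the range of $u$. Let $g$ be the smallest distance between two points of $U$, and let $\alpha=\min_{w\in U}(1-w^2)$. Set
$$\tau=\frac{1-\rho}{2},\qquad \omega=\frac\tau2,\qquad \gamma=\tau\rho .$$
For $s,v\in\{\pm1\}$ and $w\in U$, define the *bet*
$$\beta(s,w,v)=v\,\frac{s-w}{1-w^2}-\frac{10}{\alpha g^2}\Big((s-w)^2-\mathbb E_{o\sim W(\cdot\mid s)}\big(s-u(o)\big)^2\Big).$$
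Finally, let
$$L=\lfloor (m-1)/2\rfloor,\quad n=2L,\quad \delta=L^{-8},\quad K=L^{10},\quad B=\lceil 32L/\gamma\rceil .$$

**Players.** There are $n$ *holders* $j=(\ell_j,\sigma_j)\in[L]\times\{\pm1\}$, each with actions $(w,y)\in U\times\{\pm1\}$. The two holders with the same $\ell$ are *twins*. There is one *controller*, with actions $\{-1,0,+1\}$. Any remaining player is a dummy. For $x\in\{\pm1\}^L$ and $y\in\{\pm1\}^n$, write
$$\mathrm{cor}(x,y)=\frac1n\sum_j x_{\ell_j}y_j .$$

**Transitions.** The game $G_X$ is indexed by a set $X\subseteq\{\pm1\}^L$. It consists of $K$ rounds. Each round has steps $t=0,\dots,L$, followed by $B$ *prize steps*. Within a round, let
$$D_t=\sum_{j:\,\ell_j\le t}\sigma_jy_{j,t},\qquad D'_t=\sum_{j:\,\ell_j<t}\sigma_jy_{j,t}.$$

- At a step $t<L$, if the controller plays $0$, then $s_{t+1}\in\{\pm1\}$ has mean $\delta D_t$. Otherwise she *intervenes*, and $s_{t+1}$ equals her action.
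- At step $L$, the next state is $+1$ if the vector $y_L=(y_{j,L})_j$ lies in
$$Y_X=\{y:\ \mathrm{cor}(x,y)\ge\gamma/4\text{ for some }x\in X\},$$
and is $-1$ otherwise.
- Prize steps leave the state unchanged.

**Rewards.** The controller earns $-1$ for each intervention and $+1$ for each prize step in state $+1$. At step $t\le L$, holder $j=(\ell,\sigma)$ earns
$$\mathbf 1\{t=\ell\}\,\delta\omega\,s_t\,y_{j,t}+\mathbf 1\{t>\ell\}\Big(\beta(s_t,w_{j,t},\sigma y_{j,t})-\frac\delta2\sigma y_{j,t}D'_t\Big)-\mathbf 1\{\ell\le t<L\}\,\frac\delta2\sigma y_{j,t}D_t. \tag{1}$$
All other rewards are zero. The rewards lie in $[-C_0,C_0]$ for a constant $C_0=C_0(W)$. Mapping them affinely to $[0,1]$ divides all CCE gaps by $2C_0$, so we work with the unscaled rewards.

### 3.2 Overview of techniques

The first term of (1) is a small bonus for copying the state $s_\ell$ into the bit $y$. If the holders then keep their bits, the final joint action is a noisy copy of $(s_1,\dots,s_L)$. The controller can therefore win the prize by dictating a sequence $x\in X$. We choose $X$ at random, so that $Y_X$ is exponentially small and the learner never finds it. The other players cannot punish this deviation, because a random $x$ looks like nature's own draw.

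The difficulty is to show that the bits are kept in *every* CCE. A two-state system cannot check $n$ memories. Moreover, correlation allows the holders to overwrite their bits together, in a way that is hidden from a deviator.

Noise supplies the incentive to remember. A holder's bit tilts the next state by $\pm\delta$. Since she never sees the state exactly, her own last bit remains informative, and the bet pays her for it. The two fees in (1) are chosen so that, to first order in $\delta$, the bets and fees of all holders add up to
$$-\frac\delta2\sum_t\,(D_{t-1}-D'_t)^2 .$$
This penalizes changes in only one aggregate. However, the holders' noises are independent, so changes to bits that depend on observations cannot cancel in the aggregate. Forgetting is thus costly for the group.

On the other side, a holder who writes and keeps her bit can be hurt by the others. The opposite signs of twins make these punishments cancel when the CCE constraints are summed, up to a term that the cost of forgetting absorbs. Finally, the tilt is too small to detect, even over $K$ rounds. Repetition therefore raises the incentives above a constant without creating new punishments.

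The full proof is in Appendix B.

## 4 The accuracy at which the curse returns

A game is *$\eta$-accurate* if observations take values in $\mathcal S$ and $\Pr(o_{i,h}\ne s\mid s_h=s)\le\eta$ for all $i,h,s$. The errors of different players may be correlated in any way.

### 4.1 Algorithm and guarantee

The algorithm cuts the horizon into $J=\lceil H/M\rceil$ blocks of at most $M$ steps. At the start of a block, each player forgets the past and treats her observation as the true state.

A *plan* specifies a player's action at each step of a block, as a function of the observations she has received after the block's first step. A *block profile* $\theta=(\theta_{i,s})_{i,s}$ tells player $i$ to follow the plan $\theta_{i,o}$ when her first observation in the block is $o$. In the first block, she follows $\theta_{i,s_1}$.

> **Algorithm 1** (Stage-wise learning with memory resets). Set $\widehat V_{i,J+1}=0$. For $b=J,\dots,1$:
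>
> 1. Start one copy of Hedge over plans for each pair $(i,s)$.
> 2. For $k=1,\dots,T$:
>    - Draw each $\theta^{b,k}_{i,s}$ from its copy of Hedge.
>    - Let $q^k_{i,s}(\vartheta)$ be the expectation of player $i$'s reward in block $b$ plus $\widehat V_{i,b+1}$ at the next state, when the block starts at $s$, player $i$ follows plan $\vartheta$, and the others follow $\theta^{b,k}$.
>    - For each $(i,s)$, build an unbiased estimate $\widehat q^{\,k}_{i,s}$ of this function from one trajectory tree (Appendix C.1), and give it to Hedge.
> 3. Set $\widehat V_{i,b}(s)=\frac1T\sum_k\widehat q^{\,k}_{i,s}(\theta^{b,k}_{i,s})$.
>
> Output the policy that, in each block $b$, draws a fresh shared index $k$ uniformly from $[T]$ and plays $\theta^{b,k}$.

**Theorem 3** (Upper bound). *Let $\eta>0$, $\varepsilon\in(0,H]$ and $M=\min\{H,\lceil4\eta H^2/\varepsilon\rceil\}$. In every $\eta$-accurate game, Algorithm 1 with a suitable $T$ outputs an $\varepsilon$-CCE with probability at least $0.99$, using*
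$$\widetilde O\big(mH^5S\,(SA)^M/\varepsilon^2\big)\ \text{queries.}$$

For $\varepsilon\ge4\eta H^2$ we have $M=1$, and the algorithm runs in polynomial time. For larger $M$ we claim only the query bound.

### 4.2 The threshold cannot be improved

Under *uniform noise*, a player sees the true state with probability $1-\eta$ and a uniformly random state otherwise.

**Theorem 4** (Lower bound near the threshold). *Let $L\ge1$ be an integer, and suppose that*
$$H\ge8L,\qquad 0<\eta\le\frac1{200H},\qquad \varepsilon\le10^{-5}\,\frac{\eta H^2}{L^3}.$$
*Learning an $\varepsilon$-CCE with probability $2/3$ requires more than $2^{L-2}$ queries in games with $L+1$ players, $5L+1$ states, two actions per player and uniform noise. This holds whether the observations are independent or common to all players.*

Accuracy $O(\eta H^2)$ thus has polynomial cost. For each fixed $a\in(0,1]$, accuracy $\eta H^{2-a}$ costs $\exp(\Omega(H^{a/3}))$ queries in games with $m,S=O(H)$. The restriction on $\eta$ loses little, since at $\eta=\Theta(1/H)$ the threshold is already of the order of the trivial accuracy $H$.

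These games also fit the exact model of Liu et al. (2022b), in which a player's reward is a known function of her observation (Appendix C.2). With a common observation, they are $(1-\eta)$-weakly revealing. The exponential dependence on the number of players in that work is therefore unavoidable.

## 5 Learning CCE within restricted policy classes

Wang et al. (2023) handle general function classes by weakening the target. Their $\Pi$-CCE only has to resist deviations in given classes $\Pi_i$. Let $\Pi^0$ consist of the pure policies that depend only on the step and the current observation. Let $\Pi^1$ consist of those that may also carry one bit from each step to the next. Both classes have log-cardinality $O(HO\log A)$ per player.

**Theorem 5** (One bit of memory).

*(a) In every $W$-game, an $\varepsilon$-approximate $\Pi^0$-CCE can be learned with probability $0.99$ from $\mathrm{poly}(m,S,O,A,H,1/\varepsilon)$ queries.*

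*(b) Theorem 2 remains true with "$c$-approximate $\Pi^1$-CCE" in place of "$c$-CCE".*

Part (a) is a direct adaptation of the policy mirror descent algorithm of Wang et al. (2023). Part (b) shows that small policy classes and a small latent state space cannot replace their assumption on the Bellman-Eluder dimension of each player's induced problem.

## 6 Conclusion

Learning CCEs at a cost polynomial in the number of agents depends on exact observation of the state. Any noisy channel makes the cost exponential, already with two states. For $\eta$-accurate observations, polynomial learning stops at accuracy about $\eta H^2$.

Three questions remain open:

1. What is the correct power of $\eta H^2/\varepsilon$ in the exponent? Our bounds place it between $1/3$ and $1$.
2. Does Theorem 2 extend to erasure channels, which Definition 1 excludes?
3. Can Theorem 3 be achieved without a simulator?

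## A Technical tools

We use the Azuma–Hoeffding and Pinsker inequalities, and two further standard facts.

**Lemma 6** (Hedge; Cesa-Bianchi and Lugosi, 2006, Chapter 4). *Let Hedge draw $\theta^k$ from a finite set $\Theta$ and then receive a gain function $f_k:\Theta\to[0,H]$. Suppose that $f_k$ is independent of $\theta^k$ given the past. With probability at least $1-p$,*
$$\max_{\theta\in\Theta}\sum_{k=1}^T\big(f_k(\theta)-f_k(\theta^k)\big)\le O\Big(H\sqrt{T\log(|\Theta|/p)}\Big).$$

**Lemma 7** (Simulation). *Suppose that two games have the same observation distributions, transitions within $a$ in $\ell_1$, and rewards within $b$. Then the values of any joint policy differ by at most $H^2a+Hb$.*

*Proof.* The two trajectories can be coupled to agree with probability at least $1-Ha$. ∎

## B Proofs for Section 3

Throughout this appendix, $L$ is sufficiently large and $O(\cdot)$ hides constants that depend only on $W$.

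### B.1 The value of a bet

**Lemma 8.** *Let $s\in\{\pm1\}$ have mean $\mu$, where $|\mu|\le g/8$, and let $o\sim W(\cdot\mid s)$. For all functions $w(o)\in U$ and $v(o)\in\{\pm1\}$,*
$$\mathbb E\,\beta\big(s,w(o),v(o)\big)\le\mu\,\mathbb E_\nu v,$$
*with equality if $w=u$.*

*Proof.* Fix $o$, and abbreviate $u(o),w(o)$ to $u,w$. This observation contributes $\nu(o)I(\varphi)$ to the expectation of a function $\varphi(s)$, where
$$I(\varphi)=\tfrac12\sum_{s=\pm1}(1+\mu s)(1+su)\varphi(s).$$
We have $I(1)=1+\mu u\in[\frac34,\frac54]$ and $I(s-u)=\mu(1-u^2)$. So if $w=u$ at every observation, the first term of $\beta$ has mean $\mu\mathbb E_\nu v$. The second term then has mean zero by definition.

Now suppose that $d=|w-u|\ge g$ at some observation. Compared with reporting $u$, the first term gains at most $I(1)\cdot4/\alpha\le5/\alpha$. Also,
$$I\big((s-w)^2-(s-u)^2\big)=(1+\mu u)d^2+2\mu(1-u^2)(u-w)\ge\tfrac34d^2-\tfrac14d^2\ge g^2/2 .$$
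Hence the second term loses at least $5/\alpha$. ∎

### B.2 Linearizing one round

A *round strategy* maps a player's observations at steps $1,\dots,t$ of a round to her action at step $t$, for $0\le t\le L$. Let $\lambda$ be any distribution over profiles of round strategies. We compare two experiments, both of which first draw a profile from $\lambda$.

- *Real play* $P_\lambda$ runs steps $0,\dots,L$ of a round. Let $R_j(\lambda)$ be the expected reward of holder $j$, and let $\iota(\lambda)$ be the probability of at least one intervention. Neither depends on the state at step $0$.
- *Ideal play* $Q_\lambda$ draws $s=(s_1,\dots,s_L)$ uniformly and independently of the profile. It then draws the observations and computes the actions. The actions do not affect the states.

For $j=(\ell,\sigma)$, define
$$\Phi_j=\omega\,s_\ell\,y_{j,\ell}+\sigma\sum_{t=\ell+1}^L\Big(y_{j,t}D_{t-1}-\tfrac12y_{j,t}D'_t-\tfrac12y_{j,t-1}D_{t-1}\Big). \tag{2}$$
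Note that $|\Phi_j|\le5L^2$.

**Lemma 9.** *For every $\lambda$ and $j$,*
$$R_j(\lambda)-\delta\,\mathbb E_{Q_\lambda}\Phi_j\le O\big(\delta^2L^4+L\,\iota(\lambda)\big).$$
*If holder $j$ always reports $w_{j,t}=u(o_{j,t})$, the same bound holds for the absolute value.*

*Proof.* Write $\iota=\iota(\lambda)$. On histories through step $t$ with no intervention before step $t$, the density of $P_\lambda$ with respect to $Q_\lambda$ is $\prod_{k=1}^t(1+\delta s_kD_{k-1})$. This is within $2\delta nL\le\frac12$ of $1$. Splitting by the time of the first intervention shows that the controller intervenes with $Q_\lambda$-probability at most $2\iota$. Hence every function $F$ of the profile and the history satisfies
$$|\mathbb E_{P_\lambda}F-\mathbb E_{Q_\lambda}F|\le\|F\|_\infty\,(2\delta nL+3\iota). \tag{3}$$

Condition on the profile and the history through step $t-1$. Holder $j$'s action at step $t$ is then a function of her new observation. Let $\bar y_{j,t}$ be the average of $y_{j,t}$ when that observation is drawn from $\nu$. If there is no intervention at step $t-1$, Lemma 8 bounds her expected bet in real play by $\delta D_{t-1}\sigma\bar y_{j,t}$, with equality if she reports $u(o_{j,t})$. If there is an intervention, the two quantities differ by $O(1)$.

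Let $\bar\Phi_j$ be (2) with $y_{j,t}D_{t-1}$ replaced by $\bar y_{j,t}D_{t-1}$. Summing (1) over $t$ gives
$$R_j(\lambda)\le\delta\,\mathbb E_{P_\lambda}\bar\Phi_j+O(L\iota),$$
and the two sides agree up to $O(L\iota)$ if she always reports $u(o_{j,t})$. By (3), replacing $P_\lambda$ by $Q_\lambda$ changes the right side by $O(\delta^2L^4+\iota)$.

Finally, under $Q_\lambda$ the observation $o_{j,t}$ has law $\nu$ and is independent of the past. Therefore $\mathbb E_{Q_\lambda}\bar\Phi_j=\mathbb E_{Q_\lambda}\Phi_j$. ∎

### B.3 Forgetting is not an equilibrium

The *honest strategy* of holder $j=(\ell,\sigma)$ always reports $w=u(o)$ and plays $y=+1$ before step $\ell$. At step $\ell$ it uses a fresh private coin to draw $b\in\{\pm1\}$ with mean $\tau u(o_{j,\ell})$. It plays $y=b$ from then until the end of the round. Let $\lambda[j]$ denote $\lambda$ with holder $j$'s strategy replaced by the honest one.

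**Lemma 10** (Key inequality). *For every $\lambda$,*
$$\frac1n\sum_j\Big(\mathbb E_{Q_{\lambda[j]}}\Phi_j-\mathbb E_{Q_\lambda}\Phi_j\Big)\ \ge\ \omega\Big(\gamma-\mathbb E_{Q_\lambda}\mathrm{cor}(s,y_L)\Big).$$

*Proof.* Unless marked otherwise, variables and expectations refer to $Q_\lambda$. For $t>\ell_j$, let $e_{j,t}=y_{j,t-1}-y_{j,t}$. Define
$$\Delta_t=D_{t-1}-D'_t=\sum_{j:\,\ell_j<t}\sigma_je_{j,t},\qquad \mathcal E=\sum_{t=2}^L\mathbb E\Delta_t^2,\qquad F=\sum_j\sum_{t>\ell_j}\mathbb E[s_{\ell_j}e_{j,t}].$$

*Step 1: the total payoff.* When we sum (2) over $j$, the terms with index $t$ add up to
$$D'_tD_{t-1}-\tfrac12(D'_t)^2-\tfrac12D_{t-1}^2=-\tfrac12\Delta_t^2 .$$
Since $y_{j,\ell_j}=y_{j,L}+\sum_{t>\ell_j}e_{j,t}$, we obtain
$$\sum_j\mathbb E\Phi_j=\omega\big(n\,\mathbb E\,\mathrm{cor}(s,y_L)+F\big)-\tfrac12\mathcal E. \tag{4}$$

*Step 2: the honest payoffs.* In ideal play, replacing the strategy of $j=(\ell,\sigma)$ does not change the other players' actions. Her own bit is constant from step $\ell$ on, so her payoff (2) becomes
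$$\omega\,s_\ell\,b+\frac{\sigma b}{2}\sum_{t>\ell}(\Delta_t-\sigma e_{j,t}).$$
The variable $\Delta_t-\sigma e_{j,t}$ depends only on the profile and the other holders' observations. Given these and the states, $b$ has mean $\tau\sum_o\nu(o)(1+s_\ell u(o))u(o)=\gamma s_\ell$. Thus
$$\mathbb E_{Q_{\lambda[j]}}\Phi_j=\omega\gamma+\frac\gamma2\sum_{t>\ell}\Big(\sigma\,\mathbb E[s_\ell\Delta_t]-\mathbb E[s_\ell e_{j,t}]\Big).$$
The terms containing $\Delta_t$ cancel between twins, so
$$\sum_j\mathbb E_{Q_{\lambda[j]}}\Phi_j=n\omega\gamma-\frac\gamma2F. \tag{5}$$

*Step 3: the cost of forgetting.* We claim that
$$\mathcal E\ge(1-\rho)\,|F|. \tag{6}$$
Condition on the profile. Then $e=e_{j,t}$ is a function of holder $j$'s observations $o_1,\dots,o_L$, which are i.i.d. with law $\nu$. Given $s$, their density with respect to $\nu^L$ is $\prod_k(1+s_ku(o_k))$. For $I\subseteq[L]$, write $s_I=\prod_{k\in I}s_k$ and $u_I=\prod_{k\in I}u(o_k)$. Expanding the density gives
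$$\mathbb E[e\mid s]=\sum_Is_I\,\mathbb E[e\,u_I].$$
For nonempty $I$, the functions $u_I$ are orthogonal and have mean zero and squared norm $\rho^{|I|}\le\rho$. By Bessel's inequality,
$$\mathrm{Var}\big(\mathbb E[e\mid s]\big)=\sum_{I\neq\emptyset}\big(\mathbb E[e\,u_I]\big)^2\le\rho\,\mathrm{Var}(e).$$
Hence $\mathbb E\,\mathrm{Var}(e\mid s)\ge(1-\rho)\mathrm{Var}(e)$.

Let $e'$ be a copy of $e$ that is independent of $(e,s)$. Because $|e-e'|\in\{0,2,4\}$ and $\mathbb Es_{\ell_j}=0$,
$$\mathrm{Var}(e)=\tfrac12\mathbb E(e-e')^2\ge\mathbb E|e-e'|\ge\big|\mathbb E[s_{\ell_j}e]\big| .$$
Given $s$, the variables $e_{j,t}$ of different holders are independent. Therefore
$$\mathbb E\Delta_t^2\ge\mathbb E\,\mathrm{Var}(\Delta_t\mid s)=\sum_{j:\,\ell_j<t}\mathbb E\,\mathrm{Var}(e_{j,t}\mid s)\ge(1-\rho)\sum_{j:\,\ell_j<t}\big|\mathbb E[s_{\ell_j}e_{j,t}]\big| .$$
Averaging over the profile and summing over $t$ proves (6).

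*Step 4: conclusion.* Subtracting (4) from (5) gives
$$n\omega\big(\gamma-\mathbb E\,\mathrm{cor}(s,y_L)\big)+\tfrac12\mathcal E-\big(\omega+\tfrac\gamma2\big)F .$$
We have $\omega+\gamma/2\le\tau=(1-\rho)/2$. By (6), the last two terms have a nonnegative sum. ∎

### B.4 From one round to the whole game

Fix $\varepsilon=\gamma/32$, and consider the game $G_\emptyset$, in which the prize is never awarded. Let $\pi[j]$ be the joint policy $\pi$ with holder $j$ playing honestly in every round. Call $\pi$ *stable* if, in $G_\emptyset$,

- (i) the expected number of interventions under $\pi$ is at most $2\varepsilon$, and
- (ii) $V_j^{\pi[j]}\le V_j^\pi+2\varepsilon$ for every holder $j$.

The profile of pure policies drawn from $\pi$, together with all observations through step $0$ of round $k$, determines a profile of round strategies for round $k$. Let $\lambda^\pi$ be the law of this profile when $\pi$ is played in $G_\emptyset$ and $k$ is uniform on $[K]$.

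**Proposition 11** (Stable policies remember). *If $\pi$ is stable, then $\mathbb E_{Q_{\lambda^\pi}}\mathrm{cor}(s,y_L)\ge\gamma/2$.*

*Proof.* Write $\lambda=\lambda^\pi$, and fix a holder $j$. A *trajectory* consists of the profile drawn from $\pi$, the coins of $j$'s honest strategy, and all states and observations. Let $P$ and $P'$ be its laws in $G_\emptyset$ under $\pi$ and $\pi[j]$. Under $P$ the coins are unused.

Given the same trajectory so far, all players other than $j$ act identically under $P$ and $P'$. The two laws can differ only in the transitions at the $KL=L^{11}$ steps with $t<L$, and only when there is no intervention. At such a step, the means $\mu,\mu'$ of the next state lie in $[-\frac12,\frac12]$ and differ by at most $2\delta$.

Consequently $\log(dP'/dP)$ is a sum of $L^{11}$ terms, each at most $4\delta$ in absolute value. The conditional mean of a term under $P'$ is a relative entropy, so it lies between $0$ and $(\mu-\mu')^2/(1-\mu^2)\le6\delta^2$. Since $L^{11}\delta^2=L^{-5}$, the Pinsker and Azuma–Hoeffding inequalities give
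$$\mathrm{TV}(P,P')=O(L^{-5/2}),\qquad P'\big(dP'/dP>2\big)\le e^{-\Omega(L^5)}\le1/K. \tag{7}$$
In particular, $P'(E)\le2P(E)+1/K$ for every event $E$.

Define $\lambda'$ in the same way as $\lambda$, but with the trajectory drawn from $P'$. Then
$$V_j^\pi=K\,R_j(\lambda),\qquad V_j^{\pi[j]}=K\,R_j(\lambda'[j]).$$
By (i), $\iota(\lambda)\le1/K$. An intervention in a given round is the same event under $P$ and $P'$, so $\iota(\lambda'[j])\le3/K$. Now (ii) and Lemma 9 give
$$\mathbb E_{Q_{\lambda'[j]}}\Phi_j-\mathbb E_{Q_\lambda}\Phi_j\le O\Big(\frac{L}{K\delta}+\delta L^4\Big)=O(1/L).$$
By (7) and $|\Phi_j|\le5L^2$, replacing $\lambda'$ by $\lambda$ changes the left side by $O(L^{-1/2})$. This holds for every $j$, so Lemma 10 yields
$$\mathbb E_{Q_\lambda}\mathrm{cor}(s,y_L)\ge\gamma-O(L^{-1/2})\ge\gamma/2 .\qquad∎$$

### B.5 Proof of Theorem 2

Let $X$ consist of $L$ independent uniform points of $\{\pm1\}^L$. For each fixed $y$, Hoeffding's inequality gives
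$$\Pr_X(y\in Y_X)\le\zeta:=L\,e^{-\gamma^2L/32}.$$
Fix a learner that makes at most $N$ queries, and let $\pi$ be its output on $G_\emptyset$. Then $\pi$ is independent of $X$. We exclude three events.

**Event 1: the learner notices $X$.** Couple its runs on $G_\emptyset$ and $G_X$. They coincide unless the run on $G_\emptyset$ queries a joint action whose bits lie in $Y_X$. This has probability at most $N\zeta$.

**Event 2: $X$ affects the values.** This is the event that, under $\pi$ or some $\pi[j]$, some player's values in $G_X$ and $G_\emptyset$ differ by more than $\varepsilon/2$.

For each of these $n+1$ policies, play in the two games coincides until a round ends with $y_L\in Y_X$. So the values differ by at most $2C_0H$ times the probability of such a round in $G_\emptyset$. The mean of this probability over $X$ is at most $K\zeta$. By Markov's inequality, Event 2 has probability at most $4(n+1)C_0HK\zeta/\varepsilon$.

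**Event 3: $\pi$ is stable and $X$ contains no good point.** Define
$$\psi(x)=Q_{\lambda^\pi}\big(\mathrm{cor}(x,y_L)\ge\gamma/4\ \big|\ s=x\big),$$
and call $x$ *good* if $\psi(x)\ge\gamma/8$. If $\pi$ is stable, Proposition 11 and $\mathrm{cor}\le1$ show that $\psi$ has average at least $\gamma/4$. At least a $\gamma/8$ fraction of the points are then good. So Event 3 has probability at most $e^{-\gamma L/8}$.

Suppose that none of the three events occurs. The learner then outputs $\pi$ on $G_X$. Assume for contradiction that $\pi$ is an $\varepsilon$-CCE of $G_X$.

The controller earns at least $0$ by never intervening. Her value under $\pi$ is therefore at least $-\varepsilon$ in $G_X$, and at least $-3\varepsilon/2$ in $G_\emptyset$. This gives (i). The CCE constraints of the holders in $G_X$, with Event 2 excluded, give (ii). Thus $\pi$ is stable, and $X$ contains a good point $x$.

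Let the controller deviate as follows. She picks a round $k$ uniformly, dictates the states $x$ in that round, and never intervenes otherwise.

In $G_\emptyset$, play before round $k$ can be coupled to agree with play under $\pi$, unless the controller intervenes under $\pi$. By (i), the exception has probability at most $2\varepsilon$. Given their round strategies, the holders act in round $k$ exactly as in ideal play conditioned on $s=x$. Hence round $k$ ends in $Y_X$ with probability at least $\psi(x)-2\varepsilon\ge\gamma/16$.

Play in $G_X$ agrees with play in $G_\emptyset$ until the first round that ends in $Y_X$. So in $G_X$ she wins a prize with probability at least $\gamma/16$, and her deviation is worth at least $B\gamma/16-L\ge L$. Her value under $\pi$ is at most $0$ in $G_\emptyset$, and hence at most $\varepsilon/2$ in $G_X$. This is a contradiction.

Averaged over $X$, the learner's success probability is therefore at most
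$$\big(N+\mathrm{poly}(L)\big)\,L\,e^{-\gamma^2L/32}+e^{-\gamma L/8}.$$
For a sufficiently small constant $c\le\varepsilon/(2C_0)$ and $N\le e^{cm}$, this is at most $e^{-cm}$. The horizon is $K(L+1+B)=O(m^{11})$, and each player has at most $2|U|\le2O$ actions. ∎

### B.6 Observed rewards

The lower bound persists, at inverse-polynomial accuracy, if rewards are stochastic and policies may react to them. Scale the rewards to $[0,1]$ and let $q=c/(4mH^2)$. Replace each reward $r$ by an observed independent $\mathrm{Bernoulli}(qr)$ variable. A query to the new game can be simulated by one query to the original game.

Given a joint policy $\pi$ for the new game, let $\pi^\circ$ act as $\pi$ would if all observed rewards were zero. Under any policy, all observed rewards are zero with probability at least $1-mHq$. So $V_i^\pi/q$ is within $mH^2q=c/4$ of the value of $\pi^\circ$ in the original game. The same is true after any deviation that ignores rewards. Hence if $\pi$ is a $(qc/2)$-CCE of the new game, then $\pi^\circ$ is a $c$-CCE of the original one.

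## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Trajectory trees.** Fix $b,k,i,s$. Each node of the tree holds a state and a joint observation drawn at that state. The root holds $s$. At each node, the other players' actions are determined by $\theta^{b,k}$ and their observations along the path from the root. For every action of player $i$, we query the simulator to create a child. We continue to the end of the block, using at most $2A^M$ queries.

A plan $\vartheta$ selects one path, which has the law of true play. Let $\widehat q^{\,k}_{i,s}(\vartheta)$ be player $i$'s reward along this path plus $\widehat V_{i,b+1}$ at its leaf. This estimate is unbiased, and it lies in $[0,H]$ by backward induction. The tree does not depend on player $i$'s own draws in iteration $k$.

**Concentration.** The logarithm of the number of plans is at most $S^M\log A$. Let $\varepsilon'=\varepsilon/(4H)$, and take $T=\widetilde O(H^4S^M/\varepsilon^2)$ large enough. By Lemma 6, the Azuma–Hoeffding inequality and a union bound, with probability at least $0.99$ we have, for all $b,i,s$,
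$$\max_\vartheta\frac1T\sum_kq^k_{i,s}(\vartheta)-\varepsilon'\ \le\ \widehat V_{i,b}(s)\ \le\ \frac1T\sum_kq^k_{i,s}(\theta^{b,k}_{i,s})+\varepsilon'. \tag{8}$$

**Induction.** Let $\Gamma_{J+1}=0$ and $\Gamma_b=\Gamma_{b+1}+\varepsilon'+\eta H\,\mathbf 1\{b>1\}$. Condition on any history before block $b$ and on the state $s$ at its start. We claim that any pure deviation of player $i$ has expected remaining reward at most $\widehat V_{i,b}(s)+\Gamma_b$, and that following the output gives at least $\widehat V_{i,b}(s)-\Gamma_b$.

Let $b>1$. The index $k$ of this block is uniform and independent of the history. Let $\vartheta$ be the plan that the deviator uses if her first observation in the block is $s$. Her play coincides with $\vartheta$ with probability at least $1-\eta$. So the expectation of her block reward plus $\widehat V_{i,b+1}$ is at most $\frac1T\sum_kq^k_{i,s}(\vartheta)+\eta H$. In the same way, following the output gives at least $\frac1T\sum_kq^k_{i,s}(\theta^{b,k}_{i,s})-\eta H$. The claim follows from (8) and the claim for $b+1$.

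For $b=1$, the output ignores the first observations. The deviator's first observation then acts only as private randomness, so the same argument applies without the term $\eta H$.

The CCE gap is thus at most $2\Gamma_1\le2H\varepsilon'+2(J-1)\eta H$. Either $J=1$, or $J-1\le H/M\le\varepsilon/(4\eta H)$. In both cases the gap is at most $\varepsilon$. The number of queries is at most $2JTmSA^M$. ∎

### C.2 Proof of Theorem 4

**Construction.** The players are $0,1,\dots,L$, with actions in $\{0,1\}$. There are *live* states $(z,j,b)\in\{0,1\}\times[L]\times\{0,1\}$ and absorbing states $\dagger_0,\dots,\dagger_L$. Player $i$ earns $\mathbf 1\{s\ne\dagger_i\}$ at each step. The game $G_f$ is indexed by a function $f:\{0,1\}^L\to\{0,1\}$.

The initial state is live. The first step is followed by $K=\lfloor H/(8L)\rfloor$ epochs of $L+1$ steps each. Let $p=\eta/(3L)$. At position $t$ of an epoch, in a live state $(z,j,b)$, the following rules are tested in order.

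1. If $j<t$ and $a_j\ne b$, move to $\dagger_j$.
2. Otherwise, if $t\le L$ and $a_t\ne z$, move to $\dagger_t$ with probability $p$.
3. Otherwise, if $t=L+1$ and $a_0\ne f(a_1,\dots,a_L)$, move to $\dagger_0$ with probability $p$.

In all remaining cases, including steps outside the epochs, a live state moves to $(z',j',a_{j'})$, where $z'$ and $j'$ are independent and uniform. We may draw all the $z$-bits in advance. Let $Z_k\in\{0,1\}^L$ list those at positions $1,\dots,L$ of epoch $k$.

The epochs end by step $H/2$, so entering $\dagger_i$ costs player $i$ between $H/2$ and $H$. The hypotheses and $K\ge H/(16L)$ give
$$pK\le\frac1{4800},\qquad \eta L\le\frac1{1600},\qquad \varepsilon\le\frac{pKH}{1000L}. \tag{9}$$
Let $\pi$ be an $\varepsilon$-CCE of $G_f$.

**Players $1,\dots,L$ remember.** Player $i\ge1$ commits a *fault* in either of two cases: rule 2 is tested at position $i$ and $a_i\ne z$; or, in a live state at a position $t>i$, her action differs from her previous one. We claim that
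$$\Pr(\text{the game enters }\dagger_i)\ge p\cdot\mathbb E[\text{number of faults of }i]. \tag{10}$$

A fault of the first kind leads to $\dagger_i$ with probability $p$. For the second kind, condition on the pure policies, on the history before the step, and on the current state being live. The state is then uniform on the $2L$ triples $(z,j,a_j^{\mathrm{prev}})$. Suppose that exactly $d$ observations make player $i$ change her action. Each observation has probability at most $1/(2L)$, so a fault has probability at most $d/(2L)$. Each observation occurs together with $j=i$ with probability at least $\eta/(LS)\ge\eta/(6L^2)$. So rule 1 leads to $\dagger_i$ with probability at least $d\eta/(6L^2)=p\cdot d/(2L)$. Summing over steps proves (10).

Player $i$ can deviate by copying the observed $z$-bit at position $i$ and repeating it for the rest of the epoch. She then enters $\dagger_i$ with probability at most $p\eta K$. The CCE condition and (9) imply that, under $\pi$,
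$$\Pr(\text{the game enters }\dagger_i)\le2p\eta K+2\varepsilon/H\le0.004\,pK/L .$$
By (10), the expected total number of faults is at most $0.004K$. The state $\dagger_0$ is entered with probability at most $pK$, so the probability of any absorption is at most $0.001$.

Call an epoch *clean* if it contains no fault and rule 3 is tested at its last position. At the end of a clean epoch $k$ we have $(a_1,\dots,a_L)=Z_k$. Let $G^\circ$ be the game in which rule 3 is tested but has no effect. This game does not depend on $f$, and its play agrees with that of $G_f$ except with probability $pK$. So under $\pi$ in $G^\circ$, the expected number of epochs that are not clean is at most $0.006K$.

**Player 0 predicts $f$.** For any policy, let $R\le K$ count the epochs of $G^\circ$ in which rule 3 is tested at position $L+1$ and $a_0\ne f(a_1,\dots,a_L)$. The probability of entering $\dagger_0$ in $G_f$ is $\mathbb E[1-(1-p)^R]$. This lies between $p(1-pK)\mathbb ER$ and $p\,\mathbb ER$.

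Player 0 can deviate by applying $f$ to the $z$-bits she observed in the current epoch. Her actions affect nothing else in $G^\circ$, so this deviation has $\mathbb ER\le(0.006+\eta L)K\le0.01K$. For $\pi$, the CCE condition then gives
$$\tfrac H2\,p\,(1-pK)\,\mathbb ER\le0.01\,pKH+\varepsilon .$$
By (9), $\mathbb ER\le0.023K$. Consequently,
$$\chi(\pi,f):=\frac1K\sum_{k=1}^K\Pr_{\pi,G^\circ}\big(\text{epoch }k\text{ is clean and ends with }a_0=f(Z_k)\big)\ge0.97. \tag{11}$$

**The learner cannot predict $f$.** Draw $f$ uniformly. Each query depends on at most one value of $f$, which we reveal to the learner. Condition on the learner's randomness and on the answers to its $N\le2^{L-2}$ queries. Its output $\pi$ is then fixed, and the unrevealed values of $f$ are uniform.

Play in $G^\circ$ does not depend on $f$, and each $Z_k$ is a revealed point with probability at most $1/4$. Hence $\mathbb E_f\,\chi(\pi,f)\le5/8$. By Markov's inequality, (11) holds with probability at most $0.625/0.97<2/3$. The proof used only the marginal law of each player's observation given the state, so it covers both independent and common observations. ∎

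**Rewards that are functions of observations.** The reward $\mathbf 1\{o_i\ne\dagger_i\}$ has conditional mean $(1-\eta)\mathbf 1\{s\ne\dagger_i\}$ plus a constant. Using it multiplies every CCE gap by $1-\eta$. With a common observation, the nonzero rows of the joint emission matrix form $(1-\eta)I+\frac\eta S\mathbf 1\mathbf 1^\top$, whose smallest singular value is $1-\eta$. This justifies the comparison with Liu et al. (2022b) in Section 4.2.

## D Proofs for Section 5

**Proof of Theorem 5(a).** Each player runs Hedge over $\Pi^0_i$ and draws $\pi_i^k$ in iteration $k$. The opponents $\pi^k_{-i}$ are memoryless, and their observations are independent of hers given the state. Player $i$ therefore faces a POMDP on $\mathcal S$ with channel $W$.

To sample a transition and a reward of this POMDP at $(h,s,a_i)$, draw the opponents' observations, compute their actions, and make one query. Polynomially many queries estimate all transitions to within $\varepsilon/(8H^2)$ in $\ell_1$ and all mean rewards to within $\varepsilon/(8H)$, with high probability. By Lemma 7, this determines $V_i^{\pi_i,\pi^k_{-i}}$ to within $\varepsilon/4$ for every $\pi_i$. These estimates are the gains given to Hedge.

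By Lemma 6, after $T=\widetilde O(H^3O/\varepsilon^2)$ iterations every player's average regret on the estimates is at most $\varepsilon/2$. A union bound makes all these statements hold together with probability $0.99$. The uniform mixture of $\pi^1,\dots,\pi^T$ is then an $\varepsilon$-approximate $\Pi^0$-CCE. ∎

**Proof of Theorem 5(b).** Appendix B.5 uses the CCE condition for only two kinds of deviation. The controller's deviations are mixtures of fixed action sequences. A holder's honest strategy is a mixture of pure policies that remember only the bit $b$. Both are mixtures of policies in $\Pi^1$, so the proof applies unchanged. ∎
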